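# Surviving Offline Data Poisoning Attacks on Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm can be poisoned online, by altering each reward as it arrives, or offline, by editing the rewards stored in its log. Online, a logarithmic budget defeats every algorithm with logarithmic regret. Offline, cheap attacks are known against particular algorithms, but it has been open whether every good algorithm is vulnerable. We settle this question for an attacker who may rewrite every reward except the newest one, at every round, against a learner with no protected memory. For Bernoulli bandits and every budget $T^\gamma$, we determine the optimal regret, including its leading constant, as the value of a convex program. A single algorithm attains the Lai–Robbins constant under every attack of budget $O(\sqrt T)$, and the exponent $1/2$ cannot be raised. An unlimited budget costs at most twice the Lai–Robbins regret, and the factor two is tight. For contextual bandits with i.i.d. contexts and any finite policy class $\Pi$, we obtain regret $\tilde O(\sqrt{KT\log|\Pi|})$ under unlimited attacks. The defenses store the rewards they need in the order of their own actions.

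## 1 Introduction

Learning systems are often retrained from stored data, and whoever can edit that data can influence what they learn. Such data poisoning is well studied in supervised learning (Biggio et al., 2012). Bandit algorithms appear especially exposed. A good algorithm rejects an arm after about $\log T$ observations, so its behavior rests on very few records.

Take a news website as a running example. Its log lists the article shown to each visitor and whether the visitor clicked, and the next article is computed from this log. Ma et al. (2018) showed how to steer a linear contextual bandit by editing the logged rewards. Liu and Shroff (2019) formulated this *offline* attack for stochastic bandits. They gave convex programs that make $\epsilon$-greedy, UCB and Thompson Sampling pull a chosen arm. Each program is written for one algorithm, and none says what the best possible learner can do.

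The *online* attacker, who alters each reward before the learner sees it, is better understood. By imitating another bandit instance, it forces linear regret on any algorithm with logarithmic regret, at logarithmic cost (Jun et al., 2018, Proposition 1). Liu and Shroff (2019) proposed a version that knows neither the means nor the algorithm, and concluded that no good algorithm survives online poisoning. The offline counterpart of that conclusion has remained open.

We show that the offline answer is very different. The offline attacker edits rewards and leaves the logged actions alone. A learner whose next action depends on its last reward therefore makes a permanent copy of that reward. Copies cost regret, because one of the two possible next actions must be suboptimal. The problem is to decide which rewards to copy, and to carry them on pulls that exploration needs anyway. Our contributions are as follows.

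1. For each $\gamma\in(0,1]$, we give an algorithm with regret at most $(c_\gamma(\mu)+o(1))\log T+C/T^\gamma$ under every offline attack of budget $C$. The constant $c_\gamma(\mu)$ is the value of an explicit convex program.
2. We give offline attacks against *any* algorithm, which show that $c_\gamma(\mu)$ is optimal on every instance.
3. We prove that the worst-case ratio of $c_\gamma$ to the Lai–Robbins constant is exactly $\max\{1,2\gamma\}$. So robustness is asymptotically free up to budget $\sqrt T$, and never costs more than a factor of two.
4. We give a contextual algorithm that is unaffected by offline attacks and matches the regret of EXP4 up to a factor $O(\sqrt{\log T})$. It needs i.i.d. contexts: with arbitrary contexts, the attacker can force regret $\Omega(T^{2/3})$.

A separate line of work defends against corruption of incoming rewards. Lykouris et al. (2018) and Gupta et al. (2019) treat an adversary who commits before the arm is chosen. In a Gaussian model of that kind, Jin and Zhou (2026) attain the Lai–Robbins constant for budgets $o(\log T)$ and show that this range is sharp. Rangi et al. (2022) resist online attacks by verifying some rewards. These learners can trust their own memory, so the models are incomparable with ours. Zeng et al. (2026) attack warm-start bandits by injecting whole action–reward records, which our attacker cannot do.

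Carrying information in actions is an old idea. It appears in finite-memory rules for two-armed bandits (Robbins, 1956; Cover, 1968), in social learning (Peres et al., 2020), and in communication through collisions (Boursier and Perchet, 2019). Guo et al. (2022) estimate rewards from the actions of a bandit algorithm. To our knowledge, its use against poisoning and its exact cost in regret are new.

Section 2 describes the model. Section 3 presents the defenses, and Section 4 presents the matching attacks. Section 5 treats contextual bandits, and Section 6 concludes. The proofs are in the appendices.

## 2 Problem Formulation

There are $K\ge2$ arms and a known horizon $T$. At round $t$ the learner pulls $a_t$, and the environment draws $r_t\sim\mathrm{Bernoulli}(\mu_{a_t})$. Let $\mathcal M$ be the set of $\mu\in(0,1)^K$ with a unique best arm. When $\mu$ is fixed we label that arm $1$ and write
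$$\Delta_a=\mu_1-\mu_a,\qquad \Delta_{\min}=\min_{a\ne1}\Delta_a,\qquad \nu_a=\min\{\mu_a,1-\mu_a\}.$$
The regret is $R(T)=\mathbb E\sum_{t\le T}\Delta_{a_t}$, always measured with the true means. We write $L=\log T$, $[x]^+=\max\{x,0\}$, and $d(p,p')$ for the relative entropy between Bernoulli distributions. Without attacks, the optimal regret is $(c_{\rm LR}(\mu)+o(1))L$ (Lai and Robbins, 1985), where
$$c_{\rm LR}(\mu)=\sum_{a\ne1}\frac{\Delta_a}{d(\mu_a,\mu_1)}.$$

### 2.1 Offline attack system model

After round $t$, the log holds the true actions $a_1,\dots,a_t$ and stored rewards $r^{(t)}_1,\dots,r^{(t)}_t\in[0,1]$. The newest reward is genuine, that is, $r^{(t)}_t=r_t$. The attacker chooses all the others and may choose them anew at each round. It has *budget* $C$ if
$$\sum_{s<t}|r^{(t)}_s-r_s|\le C\qquad\text{for every }t.$$
Budget $T$ is no restriction at all.

The learner has a read-only random seed $\omega$ and no other private state. Its action $a_{t+1}$ is a function of $\omega$, $T$ and the current log. The attacker may know the instance, this function and the whole past. We call it *informed* if it also knows $\omega$. All our upper bounds hold against informed attackers.

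A learner is *$\gamma$-robust* if, on every instance in $\mathcal M$, its worst-case regret over uninformed attackers of budget $T^\gamma$ is $o(T^\alpha)$ for every $\alpha>0$.

### 2.2 Relation to the earlier attack models

In the programs of Liu and Shroff (2019), the pulls are fixed and the learner's statistics are recomputed from the poisoned rewards. In their experiments, the log comes from running the algorithm on genuine rewards and is then edited once. Our attacker may repeat such an edit at every round, with its full budget each time.

Their edit can also touch the newest reward. If this is allowed at $m$ announced update times, a learner can discard each exposed reward and pull the same arm again. This adds at most $m$ to the bounds of Section 3.

Their system model also allows a buffer to be poisoned before anything has read it. An attacker who can do this to every buffer can imitate the online attacker, and then the impossibility result above applies. Our model excludes that case by the smallest possible margin, since each reward can influence one decision before it is exposed.

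## 3 Offline Defenses

We say that a reward is *recorded* if its two possible values lead to different next actions, by a rule that can later be reconstructed from the actions and the seed. The attacker cannot change a recorded reward. The state of each algorithm below can be recomputed in this way, so none needs private memory.

### 3.1 Recorded elimination

We begin with a version of successive elimination (Even-Dar et al., 2006). A *sweep* visits each active arm $a$ in turn. It pulls $a$, and then pulls $a$ again if the reward was $1$, or the next active arm in cyclic order if it was $0$. This records one reward per active arm.

Initially all arms are active. After $n$ sweeps, we drop each arm whose recorded mean is more than $2\sqrt{L/n}$ below the largest active one. Once a single arm remains, we pull it until the end.

**Proposition 1.** *Under every offline attack, recorded elimination satisfies $R(T)\le\sum_{a\ne1}48L/\Delta_a+5K$.*

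The proof is in Appendix A.1. Thus logarithmic regret survives an unlimited offline attack. We now find the best possible constant.

### 3.2 The learner's optimization problem

Suppose the learner records $s_aL$ rewards of each arm $a$. This takes at least $s_aL$ pulls of $a$. In addition, each record of $a$ leads to a suboptimal pull with probability at least $\nu_a$. One pull can serve both purposes, and any surplus is best spent on a second-best arm. This suggests the cost
$$F(s;\mu)=\sum_{a\ne1}\Delta_as_a+\Delta_{\min}\Big[\sum_{a}\nu_as_a-\sum_{a\ne1}s_a\Big]^+ .$$
The recorded evidence that arm $1$ beats arm $a$ is
$$I_a(s;\mu)=\inf_{x\in(0,1)}\big\{s_1d(\mu_1,x)+s_ad(\mu_a,x)\big\}.$$
For $\gamma\in(0,1]$, let $c_\gamma(\mu)$ be the value of
$$P_\gamma(\mu):\quad\min_{s\ge0}\ F(s;\mu)\quad\text{s.t.}\quad s_ad(\mu_a,\mu_1)\ge1,\quad I_a(s;\mu)\ge\gamma\qquad\forall a\ne1 .$$
This is a feasible convex program, in the style of Graves and Lai (1997). It has a solution because
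$$F(s;\mu)\ge\Delta_{\min}\sum_a\nu_as_a .\tag{1}$$

The first constraint is that of Lai and Robbins. The second uses the divergence from best-arm identification (Garivier and Kaufmann, 2016). It appears because the attacker can make a bad arm look good for about $T^\gamma$ rounds. The learner can therefore afford to adopt that arm only with probability about $T^{-\gamma}$.

### 3.3 The Ledger algorithm

The algorithm Ledger$(\gamma)$ estimates the instance, executes a solution of $P_\gamma$, and tests the outcome. This outline follows Lattimore and Szepesvári (2017). Set
$$\eta=L^{-1/5},\qquad \varepsilon=L^{-1/10},\qquad n_0=\lceil\sqrt L\rceil,\qquad W=\lceil T^\gamma L^2\rceil .$$
To *fall back* means to run recorded elimination from scratch for the remaining rounds.

**Stage 1 (estimate).** Perform $n_0$ sweeps of all arms, and let $\hat\mu$ be the recorded means. Fall back if $\hat\mu\notin\mathcal M$. Otherwise let the *leader* $\ell$ be the best arm of $\hat\mu$, let $b$ be a second-best arm, and let $s$ solve $P_\gamma(\hat\mu)$. Set the quotas $q_a=\lceil(1+\varepsilon)s_aL\rceil+n_0$. Fall back if some quota exceeds $L^2$.

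**Stage 2 (record).** Arm $a$ is *open* while fewer than $q_a$ of its rewards have been recorded in this stage. Its *rare* outcome is $1$ if $\hat\mu_a\le1/2$, and $0$ otherwise. Start by pulling $\ell$, and continue as follows.

- If the arm just pulled was open, count its reward as recorded. After the rare outcome, pull the first arm other than $\ell$ that is still open, or $b$ if there is none. After the other outcome, pull $\ell$.
- If the arm just pulled was not open, pull the first open arm. If no arm is open, end the stage.

Let $z_a$ be the mean of the $q_a$ rewards recorded for arm $a$, and let $y=z_\ell-4\eta$. Fall back unless every $a\ne\ell$ satisfies
$$z_a<y,\qquad q_ad(z_a,y)\ge L,\qquad \inf_{x\in(0,1)}\{q_\ell d(z_\ell,x)+q_ad(z_a,x)\}\ge\gamma L+\sqrt L.\tag{2}$$

**Stage 3 (monitor).** Keep pulling $\ell$. After each number $n\ge W$ of pulls in this stage, average their $n$ rewards as the log currently shows them. If the average is below $y+2\eta$, raise an *alarm*: pull $b$ once, which writes the alarm into the actions, and fall back.

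**Theorem 1.** *Fix $\gamma\in(0,1]$ and $\mu\in\mathcal M$. For every $C\ge0$ and every offline attack of budget $C$, Ledger$(\gamma)$ satisfies*
$$R(T)\le(c_\gamma(\mu)+o(1))\log T+C/T^\gamma .$$
*The $o(1)$ term does not depend on $C$ or on the attack.*

The proof is in Appendix A.2. The algorithm does not need to know $C$. For $\gamma=1$ it never reads an exposed reward, because $W>T$.

Proposition 1 and Theorem 1 also hold for arbitrary reward distributions on $[0,1]$ with means $\mu$. In place of a reward $r$, the learner records a random bit with mean $r$, using a separate stream of coins for each stage and arm. The recorded bits are then Bernoulli, and the proofs apply only Hoeffding's inequality to the other rewards.

## 4 Offline Attacks on Any Algorithm

### 4.1 Erasing and forging attacks

Fix $\mu\in\mathcal M$ and let $n=\lfloor T^\gamma/2\rfloor$. Call round $t$ *covered* if $t\le n$ or if it is one of the first $n$ rounds with $a_t\ne1$. Call it *marked* if, given the seed and the rest of the log, the two values of $r_t$ lead to different actions $a_{t+1}$. We use two attacks.

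- The *erasing attack* replaces the reward of each covered round by $0$. It needs no knowledge of the learner.
- The *forging attack* replaces the reward of each covered, unmarked round by an independent $\mathrm{Bernoulli}(\mu_{a_t})$ draw. It is informed.

Both edit $r_t$ just after $a_{t+1}$ is chosen and never again. They make at most $T^\gamma$ edits in the whole run.

**Theorem 2.** *Fix $\gamma\in(0,1]$ and $\mu\in\mathcal M$. Under the erasing attack, every $\gamma$-robust learner satisfies*
$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge c_\gamma(\mu).$$
*If the learner is also $\gamma$-robust against informed attackers, the same bound holds when no attack takes place.*

The proof is in Appendix B.1. Theorems 1 and 2 show that the optimal regret under budget $T^\gamma$ is $(c_\gamma(\mu)+o(1))\log T$ on every instance. A secret seed does not improve it, although the seed could serve as a cryptographic key.

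### 4.2 The price of robustness

To compare $c_\gamma$ with $c_{\rm LR}$, define
$$s^\circ_a=\frac1{d(\mu_a,\mu_1)}\ \ (a\ne1),\qquad s^\circ_1=\frac1{\nu_1}\sum_{a\ne1}(1-\nu_a)s^\circ_a,\qquad\gamma^*(\mu)=\min_{a\ne1}I_a(s^\circ;\mu).$$
Here $s_1^\circ L$ is the number of rewards of the best arm that Lai–Robbins exploration can carry at no extra cost.

**Theorem 3.** *For every $\mu\in\mathcal M$ we have $1/2\le\gamma^*(\mu)<1$, and $c_\gamma(\mu)=c_{\rm LR}(\mu)$ if and only if $\gamma\le\gamma^*(\mu)$. For every $K\ge2$ and $\gamma\in(0,1]$,*
$$\sup_{\mu\in\mathcal M}\frac{c_\gamma(\mu)}{c_{\rm LR}(\mu)}=\max\{1,2\gamma\}.$$

The proof is in Appendix B.2. The three theorems combine to give the following.

**Corollary 1.**

1. *Ledger$(1/2)$ has regret at most $(c_{\rm LR}+o(1))\log T$ under every offline attack of budget $O(\sqrt T)$. It has regret $O(\sqrt T)$ under any offline attack.*
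2. *For $\gamma>1/2$, no learner attains $c_{\rm LR}$ on all instances under budget $T^\gamma$. If a learner attains $c_{\rm LR}$ on all clean instances, then on some instance an informed attacker of budget $T^\gamma$ forces regret $\Omega(T^\alpha)$, for some $\alpha>0$ and infinitely many $T$.*
3. *Ledger$(1)$ has regret at most $(2c_{\rm LR}+o(1))\log T$ under any offline attack. No learner achieves a smaller factor on all instances.*

## 5 Contextual Bandits

Now each round draws an i.i.d. pair consisting of a context $x_t$ and a reward vector in $\{0,1\}^K$, from an unknown distribution. Rewards in $[0,1]$ can be rounded as before. The learner sees $x_t$ before acting. As in Ma et al. (2018), contexts and actions are logged and only rewards are attacked. Regret is measured against the best policy in a finite class $\Pi$ with $|\Pi|\ge2$. We assume no model for the rewards.

The new difficulty is that a reward must be recorded at the *next* context, where all but one action may be bad. Our solution is to record only where the policies under consideration disagree. Those are also the contexts from which there is something to learn, so opportunities to record arise about as often as they are needed.

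The algorithm is a variant of EXP4 (Auer et al., 2002) that runs in epochs. It keeps a distribution $Q$ on $\Pi$, initially uniform. For a context $x$, let
$$p_a(x)=Q\{\pi:\pi(x)=a\},\qquad g(x)=1-\sum_ap_a(x)^2,\qquad \ell(x)\in\arg\max_ap_a(x).$$
Each epoch draws one uniform $U\in(0,1)$ and calls $x$ *live* if $g(x)>U$. A *pair at $x$* consists of two independent draws from $p(x)$, conditioned to be different if $x$ is live and equal otherwise. The epoch proceeds as follows.

1. At the first context $x$, draw a pair $(a,a')$, pull $a$, and receive $r$.
2. At the second context $x'$, draw a pair $(b_0,b_1)$ and pull $b_r$.
3. If $x$ and $x'$ are both live, keep pulling arms from $p(x_t)$ until another live context has been served, for at most $T$ extra rounds. Let $G$ be the number of extra rounds, with $G=0$ if $x$ or $x'$ is not live.

Then update $Q(\pi)\propto Q(\pi)e^{-\rho Y(\pi)}$, where $\rho=\sqrt{\log|\Pi|/(3KT\log(eT))}$ and
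$$Y(\pi)=\mathbf 1\{\pi(x)=\ell(x)\}+\frac{G}{p_a(x)(1-p_a(x))}\times\begin{cases}(1-r)\,\mathbf 1\{\pi(x)=a\},&a\ne\ell(x),\\ r\,\mathbf 1\{\pi(x)\ne a\},&a=\ell(x).\end{cases}$$
The second term is read as zero when $G=0$. When $G>0$ we have $b_0\ne b_1$, so $r$ is recorded. The waiting time $G$ compensates for the unknown probability of a live context, as in geometric resampling (Neu and Bartók, 2013).

**Theorem 4.** *For $T\ge2$ and under every offline attack, this algorithm satisfies*
$$R(T)\le11\sqrt{KT\log|\Pi|\,\log(eT)}+6 .$$

Without attacks, EXP4 needs no assumption on the contexts. Here some assumption is necessary.

**Proposition 2.** *There is a problem with two arms, two policies and two alternating contexts in which erasing all exposed rewards forces worst-case regret $\Omega(T^{2/3})$ on every learner.*

Both proofs are in Appendix C.

## 6 Conclusion

We have determined the optimal regret of Bernoulli bandits under offline reward poisoning, for every polynomial budget. An attacker who edits rewards before they are read wins with a logarithmic budget. An attacker who is one round late cannot change the optimal constant with budget $\sqrt T$, and can at most double it with an unlimited budget. Near-optimal regret also survives in contextual bandits with i.i.d. contexts.

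The defenses rely on an intact action log and a known horizon. The lower bounds concern learners without protected writable memory. The exact constants for Gaussian rewards, and for attackers who are several rounds late, remain open.

## A Details on the offline defenses

Whether a pull is recorded is decided before its reward is drawn. We may therefore draw in advance, independently for each arm, one i.i.d. sequence of recorded rewards for each of Stage 1, Stage 2 and the fallback. We do the same for the true rewards of Stage 3.

### A.1 Proof of Proposition 1

By Hoeffding's inequality, outside an event of probability $2K/T$, every recorded mean of $n\le T$ rewards is within $\sqrt{L/n}$ of its expectation. In that case arm $1$ is never dropped, and arm $a$ is dropped once $4\sqrt{L/n}<\Delta_a$. So arm $a$ takes part in at most $16L/\Delta_a^2+1$ sweeps.

A sweep pulls each active arm at most three times. Hence the sum of the gaps is at most $\sum_{a\ne1}(48L/\Delta_a+3)$. The exceptional event adds at most $2K$ to the regret. ∎

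### A.2 Proof of Theorem 1

All asymptotic notation depends only on $\mu$ and $\gamma$, and we take $T$ large. The attacker has no influence on Stages 1 and 2.

**Step 1: counting the pulls in Stage 2.** Stage 2 never has two consecutive unrecorded pulls, so Stages 1 and 2 last $O(L^2)$ rounds. Let $Z$ be the number of rare outcomes recorded in Stage 2. Let $X$ be the number of unrecorded pulls of non-leaders in that stage. These are pulls of $b$, made when no non-leader is open. We claim that
$$X\le\Big[Z-\sum_{a\ne\ell}q_a\Big]^++1 .\tag{3}$$

Each pull of a non-leader follows either a recorded rare outcome or an unrecorded pull of $\ell$. If the second case never occurs, then $\sum_{a\ne\ell}q_a+X=Z$. If it does occur, then $\ell$ closed while some non-leader was still open. An unrecorded pull of $b$ can then happen only when all arms are closed, and it ends the stage. So $X\le1$, which proves (3).

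**Step 2: the regret of Stages 1 and 2.** Let $E$ be the event that $\|\hat\mu-\mu\|_\infty\le\eta$ and, if Stage 2 is run, $\|z-\mu\|_\infty\le\eta$. Since $q_a\ge n_0$, Hoeffding's inequality gives
$$\mathbb P(E^c)\le4K\exp(-2L^{1/10}).$$
The two stages therefore contribute $o(1)$ on $E^c$.

Fix a closed box $B\subset\mathcal M$ centered at $\mu$, on which the best arm is $1$. The program $P_\gamma(\mu')$ has a feasible point common to all $\mu'\in B$, namely any large constant vector. So its values are bounded on $B$, and by (1) its solutions are bounded too.

For bounded $s$, the objective and the constraint functions are Lipschitz in $\mu'\in B$, uniformly in $s$. For $I_a$ this holds because the infimum may be restricted to $x\in[\mu'_a,\mu'_1]$, which stays away from $0$ and $1$. All these functions are positively homogeneous in $s$, and the constraint functions are nondecreasing in $s$.

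Now assume $E$, so that $\ell=1$. If $s^*$ solves $P_\gamma(\mu)$, then $(1+O(\eta))s^*$ is feasible for $P_\gamma(\hat\mu)$. Hence the algorithm's solution $s$ satisfies
$$F(s;\hat\mu)\le c_\gamma(\mu)+O(\eta).$$
The quotas are $q_a=s_aL+o(L)\le L^2$. For $a\ne1$ we have $z_a<y$ and
$$q_ad(z_a,y)\ge(1+\varepsilon)(1-O(\eta))L,\qquad I_a(q;z)\ge(1+\varepsilon)(\gamma-O(\eta))L .$$
Since $\eta=o(\varepsilon)$ and $\sqrt L=o(\varepsilon L)$, the test (2) is passed.

On $E$ we also have $Z\le\sum_a(\min\{\hat\mu_a,1-\hat\mu_a\}+2\eta)q_a$, and the true gaps are within $2\eta$ of the estimated ones. By (3), the regret of Stage 2 is
$$\sum_{a\ne1}\Delta_aq_a+\Delta_bX\le L\,F(s;\hat\mu)+o(L)\le(c_\gamma(\mu)+o(1))L .$$
Stage 1 adds $O(\sqrt L)$.

**Step 3: the regret of the fallback.** By Appendix A.1, the fallback contributes at most $O(L)\,\mathbb P(\text{fallback})+2K$, including the alarm pull. On $E$, only an alarm can cause it, and the alarm level is $z_1-2\eta\le\mu_1-\eta$.

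Suppose $C\le\eta W/2$. Then an alarm on $E$ requires the true average of the first $n$ rewards of Stage 3 to be below $\mu_1-\eta/2$ for some $W\le n\le T$. This has probability at most $Te^{-\eta^2W/2}=o(1)$, so the contribution is $o(L)$.

Suppose instead $C>\eta W/2$. Then $C/T^\gamma>L^{9/5}/2$, so the contribution is $O(L)=o(C/T^\gamma)$.

**Step 4: the regret of Stage 3.** This is zero if $\ell=1$. Condition on an outcome of Stage 1 that leads to Stage 2 with $\ell\ne1$. The variables $q_az_a$ are then independent binomials. We split the event that the test is passed into two cases.

*Case $\mu_\ell\ge y$.* Then $z_1<y<\mu_1$, so $q_1d(z_1,\mu_1)\ge q_1d(z_1,y)\ge L$. By Chernoff's bound this has probability at most $1/T$. The case contributes at most $1$.

*Case $\mu_\ell<y$.* We have $\mu_\ell<\mu_1$ and $z_\ell>z_1$. The segment from $(\mu_\ell,\mu_1)$ to $(z_\ell,z_1)$ therefore contains a point $(x,x)$ with $x\in(0,1)$. Both $d(z_\ell,\cdot)$ and $d(z_1,\cdot)$ are nonincreasing along this segment, so (2) gives
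$$q_\ell d(z_\ell,\mu_\ell)+q_1d(z_1,\mu_1)\ge\gamma L+\sqrt L .$$
Each possible value $v$ of $z_a$ has probability at most $e^{-q_ad(v,\mu_a)}$. Hence this case has probability at most $(L^2+1)^2e^{-\sqrt L}\,T^{-\gamma}$.

Let $n^*=\max\{W,\lceil C/\eta\rceil\}$. After $n^*$ pulls, the displayed average exceeds the true average by at most $\eta$. So Stage 3 continues past $n^*$ pulls only if the true average is at least $y+\eta>\mu_\ell+\eta$. Given the first two stages, this has probability at most $e^{-2\eta^2W}\le1/T$. The expected length of Stage 3 is then at most $n^*+1$, and the case contributes at most
$$(L^2+1)^2e^{-\sqrt L}\,T^{-\gamma}\,(W+C/\eta+2)=o(1)\,(1+C/T^\gamma).$$

Adding Steps 2–4 gives $R(T)\le(c_\gamma(\mu)+o(1))L+o(1)\,C/T^\gamma$. ∎

## B Details on the offline attacks

### B.1 Proof of Theorem 2

Fix either attack, built from $\mu$, and assume the learner is $\gamma$-robust against attackers of that kind. We run this same attack on every instance $\lambda\in\mathcal M$ and write $\mathbb P_\lambda$ for the resulting law. The regret on each $\lambda$ is at most $T^{o(1)}$.

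Let $r'_t$ be the value finally stored for round $t$, and define the transcript
$$H_t=(\omega,a_1,\dots,a_t,r'_1,\dots,r'_{t-1}).$$
It determines whether round $t$ is covered and whether it is marked. Given $H_t$, the reward $r_t$ is $\mathrm{Bernoulli}(\lambda_{a_t})$ under $\mathbb P_\lambda$. Let $S_a$ be the expected number, under $\mathbb P_\mu$, of marked rounds $t<T$ with $a_t=a$.

**Step 1: marked rounds cost regret.** Let $n_a$ be the expected number of pulls of $a$ under $\mathbb P_\mu$. Clearly $n_a\ge S_a$. After a marked pull of $a$, at least one of the two outcomes leads to an arm other than $1$. So $\sum_{a\ne1}n_a\ge\sum_a\nu_aS_a$, and
$$R(T)\ge\sum_{a\ne1}\Delta_aS_a+\Delta_{\min}\sum_{a\ne1}(n_a-S_a)\ge F(S;\mu).\tag{4}$$

We may assume that $\liminf R(T)/L$ is finite. By (1) and (4), there is a subsequence attaining it along which $S/L$ converges to a finite vector $s$. It suffices to show that $s$ is feasible for $P_\gamma(\mu)$.

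**Step 2: covered, unmarked rounds carry no information.** In such a round, $a_{t+1}$ is determined by $H_t$, and the law of $r'_t$ does not depend on the instance. In any other round, $(a_{t+1},r'_t)$ is a function of $H_t$ and $r_t$.

Let $\tau\le T$ be a stopping time such that every round $t<\tau$ is covered or has $\lambda_{a_t}=\mu_{a_t}$. Let $A$ be an event determined by $H_\tau$. The chain rule and data processing, used as in Garivier et al. (2019), give
$$\sum_aS_a\,d(\mu_a,\lambda_a)\ge d\big(\mathbb P_\mu(A),\mathbb P_\lambda(A)\big)\ge\mathbb P_\mu(A)\log\frac1{\mathbb P_\lambda(A)}-\log2 .\tag{5}$$

**Step 3: the first constraint.** Fix $a\ne1$, and let $\lambda$ agree with $\mu$ except that $\lambda_a\in(\mu_1,1)$. Let $\tau$ be the $n$-th round with $a_t\ne1$, or $T$ if there is no such round. Let $A$ be the event that fewer than $n$ of the $T$ rounds have $a_t\ne1$.

Markov's inequality gives $\mathbb P_\mu(A^c)\le T^{o(1)}/n\to0$. On $A$, arm $1$ is pulled at least $T/2$ times, and it is suboptimal for $\lambda$. So $\mathbb P_\lambda(A)\le T^{-1+o(1)}$. Now (5) yields $s_ad(\mu_a,\lambda_a)\ge1$. Letting $\lambda_a\downarrow\mu_1$ gives the first constraint.

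**Step 4: the second constraint.** Let $\lambda\in\mathcal M$ be any instance whose best arm is not $1$. Take $\tau=n$, and let $A$ be the event that arm $1$ is pulled in at least half of the first $n$ rounds.

As above, $\mathbb P_\mu(A)\to1$ and $\mathbb P_\lambda(A)\le T^{-\gamma+o(1)}$. So (5) yields $\sum_js_jd(\mu_j,\lambda_j)\ge\gamma$. Fix $a\ne1$ and $x\in(0,1)$. Such instances $\lambda$ come arbitrarily close to the vector that equals $x$ at arms $1$ and $a$ and equals $\mu$ elsewhere. Hence $I_a(s;\mu)\ge\gamma$.

Thus $\liminf R(T)/L\ge c_\gamma(\mu)$ under the chosen attack. The erasing attack gives the first claim.

For the second claim, run the forging attack on $\mu$ itself. It replaces a reward that did not affect $a_{t+1}$ by an independent copy. So the conditional law of $H_{t+1}$ given $H_t$ is the same as without an attack, and the two regrets are equal. ∎

### B.2 Proof of Theorem 3

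**Lemma 1.** *Let $p\ne p'$ lie in $(0,1)$, and let $w\ge\max\{p',1-p'\}/\min\{p,1-p\}$. Then*
$$\tfrac12\,d(p',p)\le\inf_x\{w\,d(p,x)+d(p',x)\}<d(p',p).$$

*Proof.* Put $\theta=1/(1+w)$, $x_u=p+u(p'-p)$ and $V(u)=x_u(1-x_u)$. The infimum is attained at the weighted mean $x_\theta$. Expanding the logarithms gives
$$w\,d(p,x_\theta)+d(p',x_\theta)=d(p',p)-d(x_\theta,p)/\theta ,$$
which proves the upper bound.

The second derivative of $d(x,p)$ in $x$ is $1/(x(1-x))$. By Taylor's formula,
$$d(p',p)=(p'-p)^2\int_0^1\frac{1-u}{V(u)}\,du,\qquad\frac{d(x_\theta,p)}{\theta}=(p'-p)^2\int_0^1\frac{\theta(1-u)}{V(\theta u)}\,du .$$
The assumption on $w$ gives
$$wV(0)\ge\max\{p',1-p'\}\max\{p,1-p\}\ge\tfrac14\ge V(u).$$
Since $V$ is concave and $1-\theta=w\theta$,
$$V(\theta u)\ge\theta\big(wV(0)+V(u)\big)\ge2\theta V(u).$$
Hence $d(x_\theta,p)/\theta\le d(p',p)/2$, which proves the lower bound. ∎

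Apply Lemma 1 with $p=\mu_1$, $p'=\mu_a$ and $w=s_1^\circ/s_a^\circ\ge(1-\nu_a)/\nu_1$. This gives $1/2\le I_a(s^\circ;\mu)<1$, and so $1/2\le\gamma^*(\mu)<1$.

The bracket in $F$ vanishes at $s^\circ$, so $F(s^\circ;\mu)=c_{\rm LR}(\mu)$. Any feasible $s$ has $F(s;\mu)\ge c_{\rm LR}(\mu)$. Equality holds exactly when $s_a=s^\circ_a$ for all $a\ne1$ and $s_1\le s^\circ_1$. Since $I_a$ is nondecreasing in $s_1$, such a feasible point exists if and only if $\gamma\le\gamma^*(\mu)$.

The point $\max\{1,2\gamma\}\,s^\circ$ is always feasible. Therefore $c_{\rm LR}\le c_\gamma\le\max\{1,2\gamma\}\,c_{\rm LR}$.

For tightness, take $\mu_1=\frac12+\delta$, $\mu_2=\frac12-\delta$ and $\mu_a=\frac14$ for $a>2$, with $\delta\to0$. Then $d(\mu_2,\mu_1)\sim8\delta^2$, so $c_{\rm LR}\sim1/(4\delta)$. Taking $x=\frac12$ in $I_2$ shows that every feasible $s$ satisfies
$$s_1+s_2\ge\frac{\gamma}{d(\frac12+\delta,\frac12)}\sim\frac{\gamma}{2\delta^2}.$$
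By (1), $F(s;\mu)\ge2\delta(\frac12-\delta)(s_1+s_2)$. Hence $c_\gamma\ge(1-o(1))\gamma/(2\delta)$, and the ratio is at least $2\gamma-o(1)$. ∎

## C Details on contextual bandits

### C.1 Proof of Theorem 4

The algorithm never uses an exposed reward, so we may ignore the attacker. For the analysis, continue it beyond the horizon until $T$ epochs are complete. Let $m(x,a)$ be the mean reward, and let $\pi^*$ be a best policy. Define
$$\mathrm{Reg}(Q)=\mathbb E_{x,\,\pi\sim Q}\big[m(x,\pi^*(x))-m(x,\pi(x))\big]\ge0 .$$
In Steps 1–4, statements about an epoch are conditional on its start.

**Step 1: recording does not change the distribution of an action.** Two independent draws from $p(x)$ differ with probability $g(x)$. So after averaging over $U$, a pair at $x$ consists of two independent draws from $p(x)$. In particular, the first action has law $p(x)$.

Given $U$, $x'$ and the first round, the pair $(b_0,b_1)$ is exchangeable, so $b_r$ has the same law as $b_0$. Thus the second action has law $p(x')$ given $x'$. Each of the first two rounds therefore has expected regret $\mathrm{Reg}(Q)$, and whether it lies within the horizon is known at the start of the epoch.

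Whether an extra round is played is decided before its context is drawn, so it also has expected regret $\mathrm{Reg}(Q)$. Let $h$ be the probability, given $U$, that a fresh context is live. The expected number of extra rounds given $U$ is at most $h^2\cdot(1/h)\le1$, and it is zero if $h=0$. Hence
$$R(T)\le3\sum_{i=1}^T\mathbb E\,\mathrm{Reg}(Q_i).\tag{6}$$

**Step 2: the waiting time.** Condition on $U$ and on a live first context $x$. Then $G$ is independent of $(a,r)$. With probability $h$ it is a geometric variable with parameter $h$, capped at $T$, and otherwise it is zero. So
$$\mathbb E\,G=1-(1-h)^T,\qquad\mathbb E\,G^2\le\min\{T,2/h\}.$$

Let $v(x)=\mathbb P_{x'}(g(x')\ge g(x))$. If $x$ is live, then $h\ge v(x)$. Moreover, $\mathbb P_x(v(x)\le u)\le u$ for all $u\in[0,1]$, because $x$ and $x'$ have the same law. It follows that
$$\mathbb E(1-v(x))^T\le\frac1{T+1},\qquad\mathbb E\min\Big\{T,\frac2{v(x)}\Big\}\le2+2\log\frac T2 .\tag{7}$$

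**Step 3: the bias.** Fix $x$ and omit it from $p$ and $\ell$. The probability that $x$ is live and $a=j$ is $p_j(1-p_j)$. Given that $x$ is live, $a$ is independent of $U$, and hence of $G$.

If $\pi(x)=\ell$, then $Y(\pi)=1$. If $\pi(x)=j\ne\ell$, then $p_j,p_\ell\in(0,1)$ because $Q$ has full support, and
$$\mathbb E[Y(\pi)\mid x]=\mathbb E[G\mid x,\text{ live}]\,\big(1-m(x,j)+m(x,\ell)\big).$$
In both cases,
$$0\le1+m(x,\ell)-m(x,\pi(x))-\mathbb E[Y(\pi)\mid x]\le2(1-v(x))^T .$$
The term $1+m(x,\ell)$ does not depend on $\pi$. So by (7),
$$\mathrm{Reg}(Q)\le\mathbb E\big[\langle Q,Y\rangle-Y(\pi^*)\big]+\frac2{T+1}.\tag{8}$$

**Step 4: the second moment.** The two terms of $Y(\pi)$ are never both nonzero. Also $p_j\le1/2$ for $j\ne\ell$, and $p_\ell\ge1/K$. Therefore
$$\mathbb E[\langle Q,Y^2\rangle\mid x]\le1+\min\Big\{T,\frac2{v(x)}\Big\}\Big(\sum_{j\ne\ell}\frac1{1-p_j}+\frac1{p_\ell}\Big)\le1+3K\min\Big\{T,\frac2{v(x)}\Big\}.$$
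By (7), $\mathbb E\langle Q,Y^2\rangle\le6K\log(eT)$.

**Step 5: exponential weights.** For any nonnegative loss vectors $Y_i$, the update satisfies
$$\sum_{i=1}^T\big(\langle Q_i,Y_i\rangle-Y_i(\pi^*)\big)\le\frac{\log|\Pi|}\rho+\frac\rho2\sum_{i=1}^T\langle Q_i,Y_i^2\rangle$$
(Bubeck and Cesa-Bianchi, 2012, proof of Theorem 3.1). By Step 4 and the choice of $\rho$, the right side has expectation at most $2\sqrt{3KT\log|\Pi|\log(eT)}$. The theorem follows from (6) and (8), since $6\sqrt3<11$. ∎

### C.2 Proof of Proposition 2

Let $\delta=T^{-1/3}/8$. At odd rounds, arm $1$ has mean $\frac12$ and arm $2$ has mean $\frac12\pm\delta$. At even rounds, arm $1$ always pays $1$ and arm $2$ always pays $0$. The two policies choose arm $1$ at even rounds and differ at odd rounds. The attacker replaces each reward by $0$ as soon as it may. Write $R_\pm$ for the regrets and $\mathbb P_\pm$ for the laws of the transcript.

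Let $S$ be the expected number of marked odd rounds $t<T$ under $\mathbb P_-$. Each of them is followed by a pull of arm $2$, at regret $1$, with probability at least $1/4$. So $S\le4R_-$. As in Appendix B.1, only these rounds distinguish the two instances, and
$$\mathrm{KL}(\mathbb P_-\|\mathbb P_+)\le S\,d(\tfrac12-\delta,\tfrac12+\delta)\le16\delta^2S\le R_-/T^{2/3}.$$

Let $A$ be the event that arm $2$ is pulled in at least half of the odd rounds. The Bretagnolle–Huber inequality states that $\mathbb P_-(A)+\mathbb P_+(A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_-\|\mathbb P_+)}$. Hence
$$R_-+R_+\ge\frac{\delta T}8\exp\big(-R_-/T^{2/3}\big).$$
So either $R_-\ge T^{2/3}$ or $R_-+R_+\ge T^{2/3}/(64e)$. ∎
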